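# Sample-Optimal Locally Private Hypothesis Selection Takes $\tilde\Theta(\sqrt k)$ Bits of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interaction is needed to select among $k$ distributions under $\varepsilon$-local differential privacy, for $\varepsilon\le1$. Non-interactive protocols need $\Omega\big(\frac{k\log k}{\alpha^2\varepsilon^2}\big)$ samples to reach additive error $\alpha$. Pour, Ashtiani and Asoodeh removed the logarithm with an interactive protocol of approximation factor $9$, in which the server sends $O(k)$ bits back to the users.

We show that this feedback can be reduced to about $\sqrt k$ bits and no further. For every constant approximation factor, a sample-optimal protocol must broadcast $\Omega(\sqrt k)$ bits. With $k^{1/2-\delta}$ bits, for any fixed $\delta>0$, the $k\log k$ lower bound persists regardless of the number of rounds. Conversely, $O(\sqrt k\log^4k)$ bits suffice to attain factor $9$ with $O\big(\frac{k}{\alpha^2\varepsilon^2}\big)$ samples on every class.

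The lower bound is caused by misspecification. On the same hard class, $O(\log k)$ bits suffice when the unknown distribution belongs to the class.

## 1 Introduction

In hypothesis selection, a learner knows a class $\mathcal F$ of $k$ distributions, observes samples from an unknown distribution $h$, and looks for a member of $\mathcal F$ that fits $h$ almost as well as the best one. Under local differential privacy (LDP), each sample stays with a user, and the server sees only a randomized message about it [KLN+11].

An interactive protocol chooses the randomizers of later users after seeing the messages of earlier ones. The server must then tell the later users something about what it has learned. The cost of interaction is usually counted in rounds. We count the bits that the server sends, and call their total the *feedback* of the protocol. A non-interactive protocol has feedback zero.

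### 1.1 Hypothesis selection

**Definition 1 (Hypothesis Selection).** A protocol is a *$(C,\alpha)$-selector* for $\mathcal F$ if, for every distribution $h$, it returns with probability at least $2/3$ some $\hat f\in\mathcal F$ with
$$d_{TV}(h,\hat f)\le C\min_{f\in\mathcal F}d_{TV}(h,f)+\alpha .$$

Throughout, $\varepsilon,\alpha\in(0,1]$. The following two results separate interactive from non-interactive protocols.

**Theorem 2 (Informal, [GKK+20], building on [DR19, Ull18]).** There are classes of $k$ distributions for which every $\varepsilon$-LDP selector needs $\Omega\big(\frac k{\alpha^2\varepsilon^2}\big)$ samples, and every non-interactive one needs $\Omega\big(\frac{k\log k}{\alpha^2\varepsilon^2}\big)$.

**Theorem 3 (Informal, [PAA24]).** Every class of $k$ distributions has an interactive $\varepsilon$-LDP $(9,\alpha)$-selector that uses $O\big(\frac k{\alpha^2\varepsilon^2}\big)$ samples.

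The protocol of [PAA24] is an elimination tournament. Few of its comparisons are critical, so it can make them at low confidence and spend later samples on the survivors. The users must be told who survived, which takes $O(k)$ bits. This leads to the question we address.

> How many bits must the server send before interaction removes the factor $\log k$?

### 1.2 Results and discussion

Our main result extends the non-interactive lower bound to protocols with polynomially many bits of feedback.

**Theorem 4 (Informal Version of Theorem 11).** For every constant $C$ and some class of $k$ distributions, an $\varepsilon$-LDP $(C,\alpha)$-selector with feedback $b\ge\log k$ needs $\Omega\big(\frac k{\alpha^2\varepsilon^2}\log\frac{\sqrt k}b\big)$ samples.

The exponent $1/2$ cannot be raised.

**Theorem 5 (Informal Version of Theorem 13).** Every class of $k$ distributions has an $\varepsilon$-LDP $(9,\alpha)$-selector with $O\big(\frac k{\alpha^2\varepsilon^2}\big)$ samples and feedback $O(\sqrt k\log^4k)$. It also has one with $O\big(\frac{k\log k}{\alpha^2\varepsilon^2}\big)$ samples and feedback $O(\log^2k)$.

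Together with Theorem 2, these results give a threshold.

**Corollary 6 (Feedback Threshold).** Fix $C\ge9$ and $\gamma>0$, and let $\alpha$ be below a small absolute constant. With feedback $k^\gamma$, the worst-case sample complexity of $\varepsilon$-LDP $(C,\alpha)$-selection is
$$\Theta\Big(\frac{k\log k}{\alpha^2\varepsilon^2}\Big)\ \text{ if }\gamma<\tfrac12,\qquad\qquad\Theta\Big(\frac k{\alpha^2\varepsilon^2}\Big)\ \text{ if }\gamma>\tfrac12 .$$

**Scope of the lower bound.** The protocol may use any number of rounds, arbitrary randomizers and free public randomness. It may also output a distribution outside $\mathcal F$. As in [PAA24], each user is contacted once.

**The role of misspecification.** The hard class consists of distributions on the hypercube with one biased coordinate. It needs only $O(\log k)$ bits when $h\in\mathcal F$ (Example 10). A perturbation of total variation $\alpha/C$ raises this to $\Omega(\sqrt k)$.

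**Limitations.** The bounds on the feedback of sample-optimal protocols differ by a factor $\log^4k$. Our sample-optimal protocol is obtained through the minimax theorem and may use $\tilde O(\sqrt k)$ rounds, against $O(\log\log k)$ in [PAA24]. We make no claim about its running time.

| Result | App. factor | Feedback | Samples $\times\,\alpha^2\varepsilon^2$ |
|---|---|---|---|
| [Ull18, GKK+20] | any constant | $0$ | $\Omega(k\log k)$ |
| Theorem 11 | any constant | $k^{1/2-\delta}$ | $\Omega(k\log k)$ |
| Theorem 13(b) | $9$ | $O(\log^2k)$ | $O(k\log k)$ |
| [PAA24] | $9$ | $O(k)$ | $O(k)$ |
| Theorem 13(a) | $9$ | $O(\sqrt k\log^4k)$ | $O(k)$ |

### 1.3 Related work

Classical selection methods are covered in [DL01, MS08], and recent non-private algorithms appear in [KST26]. The locally private problem was introduced in [GKK+20], and its non-interactive version is studied further in [KPRW25]. Logarithmic gains from interaction also occur in sparse mean estimation [ACST22]. The preprint [Pre26] restricts which workers can receive feedback in a distributed estimation problem. We know of no earlier trade-off between feedback bits and samples for hypothesis selection.

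Several of our ingredients have precedents. Example 10 is compressive binary search [DA12, MN14]. A spike on a Gaussian background is the standard hard instance in adaptive sparse recovery [PW13]. Our reduction to one-bit messages is a variant of that in [BS15], and our union bound over schedules resembles the corruption method of communication complexity. The upper bound combines ideas from pinning [Mon08, RT12], outlier filtering [DKK+16], random pivots [AFJ+18] and staged elimination [EMM06].

## 2 Preliminaries

**Notation.** An unmarked norm $\|\cdot\|$ is the $\ell_1$ norm, so $\|f-g\|=2d_{TV}(f,g)$. For vectors $f,v$, the *Scheffé function* $S_{f,v}$ equals $1$ where $f\ge v$ and $-1$ elsewhere. Thus $\langle S_{f,v},f-v\rangle=\|f-v\|$.

### 2.1 Statistical queries under local privacy

An *$\varepsilon$-local randomizer* is a channel $\mathcal M$ with $\mathcal M(E\mid x)\le e^\varepsilon\mathcal M(E\mid x')$ for all $x,x',E$. Given $\phi:\mathcal X\to[-1,1]$, a user can round $\phi(x)$ to a random sign and apply randomized response. With $N$ users, this gives an unbiased estimate of $\langle\phi,h\rangle$ of variance $O(1/(N\varepsilon^2))$. By Hoeffding's inequality, $O\big(\frac{\log(2/\beta)}{\tau^2\varepsilon^2}\big)$ users give accuracy $\tau\le1$ with probability $1-\beta$. Our algorithms use only such estimates, always from fresh users.

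For the upper bounds, it suffices to treat finite domains and to show that, for each fixed $f^*\in\mathcal F$, with probability at least $2/3$,
$$\|\hat f-f^*\|\le8\|h-f^*\|+14\alpha. \tag{2.1}$$
Indeed, replace each point by its atom in the finite partition generated by the Scheffé functions of $\mathcal F$. This preserves distances within $\mathcal F$ and does not increase $\|h-f^*\|$. The triangle inequality turns (2.1) into a $(9,7\alpha)$-selector, and we then rescale $\alpha$.

### 2.2 Tournament-based building blocks

We use a form of the minimum distance estimate [DL01, MS08] and a weighted form of random pivoting. Both are proved in Appendix E. Below, $\tau\in(0,1]$.

**Lemma 7 (Minimum Distance).** Let $\mathcal L\subseteq\mathcal F$ and a finite set $\mathcal R\subset\mathbb R^{\mathcal X}$ be public, and let $N=|\mathcal L||\mathcal R|$. There is a non-interactive protocol $\mathrm{MDE}(\mathcal L,\mathcal R,\tau)$ that uses $O\big(\frac{N\log 2N}{\tau^2\varepsilon^2}\big)$ samples and returns $\hat f\in\mathcal L$ and a score $w$. With probability at least $0.99$,
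$$w\le\min_{f\in\mathcal L}\|f-h\|+\tau,\qquad\|\hat f-v\|\le w+\|v-h\|+\tau\quad\text{for all }v\in\mathcal R .$$

**Lemma 8 (Pivots).** Let $\mathcal S\subseteq\mathcal F$ be public. There is a protocol $\mathrm{Pivots}(\mathcal S,\tau)$ that uses $O\big(\frac{|\mathcal S|\log k}{\tau^2\varepsilon^2}\big)$ samples and broadcasts only the names of $O(\log k)$ hypotheses. For each $f^*\in\mathcal S$, with probability at least $0.99$, one of them is within distance $2\|h-f^*\|+\tau$ of $f^*$.

## 3 LDP model with limited feedback

Users $1,\dots,n$ hold independent samples from $h$. At step $t$, the server chooses an $\varepsilon$-local randomizer $\mathcal M_t$ using public coins, its private coins and the earlier messages. It receives the output of $\mathcal M_t$ on the sample of user $t$. A protocol that stops early is padded with constant randomizers.

**Definition 9 (Feedback).** The *schedule* of an execution is the sequence $(\mathcal M_1,\dots,\mathcal M_n)$. A protocol has *feedback at most $b$* if, for every value of the public coins, at most $2^b$ schedules can occur.

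In particular, the feedback is at most $b$ if the public coins and a broadcast string of $b$ bits determine all the randomizers. Each bit is charged once, however many users hear it.

### 3.1 Feedback for finding a biased coordinate

Arbitrary randomizers can save a great deal of feedback, because one message can test many hypotheses at once.

**Example 10.** On $\{\pm1\}^k$, let $f_i$ have density $1+ax_i$ relative to the uniform distribution, and suppose $h=f_i$. For $G\subseteq[k]$, the mean of $\operatorname{sign}(\sum_{j\in G}x_j)$ is $\Theta(a/\sqrt{|G|})$ if $i\in G$ and zero otherwise. Run binary search, allowing error probability $2^{-\ell}/10$ at step $\ell$. This finds $i$ with $O(\log k)$ bits of feedback and
$$\sum_\ell O\Big(\frac{\ell\,2^{-\ell}k}{a^2\varepsilon^2}\Big)=O\Big(\frac k{a^2\varepsilon^2}\Big)$$
samples.

## 4 A lower bound for protocols with limited feedback

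We defeat the pooled tests of Example 10 with a small perturbation. Let $q_\mu$ be the product distribution on $\{\pm1\}^k$ with mean $\mu$. We move a small amount of mass from the uniform distribution to $q_\mu$, where $\mu\sim N(0,I/M)$.

Informally, the protocol now has two options. It can tolerate the perturbation, which drowns the signal of any test that pools many more than $M$ coordinates. It then has about $k/M$ separate groups to report on. Alternatively, it can ask users to discard points that look like draws from $q_\mu$. Describing $\mu$ well enough for this takes about $M$ bits. The two costs meet at $M=\sqrt k$. The next theorem, proved in Appendix B, shows that no strategy does better.

**Theorem 11 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $C\ge1$, $\varepsilon\le1$ and $\alpha\le1/512$, and let $\mathcal F$ be the class of Example 10 with $a=16\alpha$. Every $\varepsilon$-LDP $(C,\alpha)$-selector for $\mathcal F$ with $n$ samples and feedback at most $b$ satisfies
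$$n\ \ge\ c\,\frac k{\alpha^2\varepsilon^2}\,\ln\frac{c\sqrt k}{C\,(b+\ln k)} .$$
This holds even if the output may lie outside $\mathcal F$.

## 5 A sample-optimal algorithm with little feedback

### 5.1 Shortlisting

The main subroutine uses both options from Section 4. It first broadcasts $\tilde O(\sqrt k)$ bits that describe a filter on the domain and make filtered queries predictable. It then tests groups of about $\sqrt k$ hypotheses and announces which groups survive. Appendix C gives the construction.

**Lemma 12 (Shortlist).** Let $k$ be sufficiently large, let $g\in\mathcal F$ be public, and put $D=18\alpha\ln k$. There is a protocol $\mathrm{Shortlist}(g)$ that uses $O\big(\frac k{\alpha^2\varepsilon^2}\big)$ samples and broadcasts $O(\sqrt k\log^4k)$ bits. These bits and the public coins determine a set $\mathcal S\subseteq\mathcal F$ of size $O(k/\log k)$ and a vector $v\in\mathbb R^{\mathcal X}$. Whenever $h$ and $f^*\in\mathcal F$ are both within distance $D$ of $g$, with probability at least $0.9$,
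$$f^*\in\mathcal S\qquad\text{or}\qquad\|v-f^*\|\le\tfrac32\|h-f^*\|+3\alpha .$$

### 5.2 The complete algorithm

**Algorithm 1.** Let $\tau=\alpha\ln k$.

1. If $\tau\ge1$, let $g$ be any fixed member of $\mathcal F$. Otherwise let $\mathcal L_1\gets\mathrm{Pivots}(\mathcal F,\tau)$ and $(g,w)\gets\mathrm{MDE}(\mathcal L_1,\mathcal F,\tau)$, and return $g$ if $w\ge5\tau$.
2. Broadcast $g$, and let $(\mathcal S,v)\gets\mathrm{Shortlist}(g)$. Let $f'\in\mathcal F$ be closest to $v$.
3. Let $\mathcal L\gets\{g,f'\}\cup\mathrm{Pivots}(\mathcal S,\alpha)$.
4. Return the hypothesis chosen by $\mathrm{MDE}(\mathcal L,\mathcal L\cup\{v\},\alpha)$.

**Theorem 13 (Upper Bounds).** Every class of $k\ge2$ distributions has $\varepsilon$-LDP $(9,\alpha)$-selectors with

- (a) $O\big(\frac k{\alpha^2\varepsilon^2}\big)$ samples and feedback $O(\sqrt k\log^4k)$;
- (b) $O\big(\frac{k\log k}{\alpha^2\varepsilon^2}\big)$ samples and feedback $O(\log^2k)$.

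The proof is in Appendix D.

## A Miscellaneous facts

**Fact 14 (Gaussian and Talagrand Concentration, [Led01]).** Let $F$ be $\ell$-Lipschitz in the Euclidean norm. Suppose either that $Z$ is standard Gaussian, or that $F$ is convex and $Z$ has independent coordinates in $[-1,1]$. Then
$$\Pr[|F(Z)-\mathbb EF(Z)|\ge t]\le C_0e^{-c_0t^2/\ell^2}$$
for absolute constants $C_0,c_0>0$.

**Fact 15 (Hypercontractivity, [OD14]).** For a standard Gaussian vector $Z$ and real $q\ge2$,
$$\Big\|\sum_Tc_T\prod_{j\in T}Z_j\Big\|_{L^q}^2\le\sum_T(q-1)^{|T|}c_T^2 .$$

**Fact 16 (Schur Test).** The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum.

## B Analysis of Theorem 11 (Lower bound)

Replace $b$ by $b+\ln k$. For a sufficiently large absolute constant $c_1$, set
$$a=16\alpha,\qquad\eta=\frac\alpha C,\qquad\kappa=\frac a\eta=16C,\qquad M=\frac{\sqrt k}\kappa,\qquad\lambda=\kappa^2M=\frac kM,$$
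$$H=\frac1{c_1}\ln\frac Mb,\qquad K=100e^{2H},\qquad\rho=\frac{2bH}M=2He^{-c_1H}.$$
If $c\le e^{-c_1}/16$, the theorem is vacuous unless $H\ge1$, so we assume this. Then $k\ge M^2\ge e^{2c_1H}$, $b\ge1$, $\lambda\ge H$ and $\rho\le1/4$. It suffices to rule out
$$n\le\frac{Hk}{1600\,a^2\varepsilon^2}. \tag{B.1}$$

Draw $i$ uniformly from $[k]$ and, independently, $\mu\sim N(0,I/M)$. Write $\pi$ for the density of $\mu$. Relative to the uniform distribution, let $q_\mu(x)=\prod_j(1+\mu_jx_j)$ if $\mu\in[-1,1]^k$, and let $q_\mu=1$ otherwise. The unknown distribution has density
$$h_{i,\mu}(x)=1+ax_i+\eta\,(q_\mu(x)-1).$$
This is nonnegative because $a,\eta\le1/32$.

We have $d_{TV}(h_{i,\mu},f_i)\le\eta$, so a successful output is within $C\eta+\alpha+\eta\le3\alpha$ of $f_i$ in total variation. Distinct hypotheses are $8\alpha$ apart. A selector therefore yields an estimate $\hat\imath$ with $\Pr[\hat\imath=i]\ge2/3$. We show that (B.1) forces $\Pr[\hat\imath\ne i]>0.9$.

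### B.1 Reduction to coin flips

Call $\phi:\{\pm1\}^k\to[-4\varepsilon,4\varepsilon]$ a *test* if its uniform mean is zero. We identify $\phi$ with its multilinear extension $\sum_J\hat\phi(J)x^J$. For $\mu\in[-1,1]^k$,
$$\mathbb E_{h_{i,\mu}}\phi=\eta\phi(\mu)+a\hat\phi(\{i\}),$$
and each term has absolute value at most $1/8$.

**Lemma 17.** We may assume that the protocol is a deterministic decision tree of depth $n$. At step $t$ it picks a test $\phi_t$ and receives a fresh sign $z_t$ with mean $\mathbb E_h\phi_t$. At most $2^b$ sequences $(\phi_1,\dots,\phi_n)$ occur.

*Proof.* For a randomizer $\mathcal M$, let $\nu$ be its output law on a uniform input, and put
$$\phi_y(x)=2\Big(\frac{d\mathcal M(\cdot\mid x)}{d\nu}(y)-1\Big).$$
By privacy, $\phi_y$ is a test for almost every $y$. Also, $\int\phi_y(x)\,\nu(dy)=0$ for every $x$.

Draw $y,y'\sim\nu$ independently and ask the test $\phi_y$. Use $y$ as the message if the sign is $+1$, and $y'$ otherwise. The message has law
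$$\tfrac12(1+\mathbb E_h\phi_y)\,\nu(dy)+\tfrac12\nu(dy)=\mathbb E_{x\sim h}\mathcal M(dy\mid x),$$
so the simulation is exact.

By averaging, fix the public coins without lowering the success probability. Finitely many pairs $(t,\mathcal M)$ remain. Draw $y,y'$ in advance for each pair, and fix these draws and the server's private coins by averaging again. The schedule now determines the sequence of tests. ∎

From now on, a schedule means a sequence of tests. Let $P_0$ be the joint law of $(\mu,z)$ when the tree is run without a biased coordinate, that is, on the density $1+\eta(q_\mu-1)$. Put
$$m_t=\eta\,\mathbb E_{q_\mu}\phi_t,\qquad\xi_t=\frac{z_t}{1+z_tm_t}.$$
Then $|m_t|\le1/8$ and $|\xi_t|\le8/7$. Under $P_0$, the variable $\xi_t$ has mean zero given $\mu$ and $z_1,\dots,z_{t-1}$. Let $Q$ be the event $\mu\in[-\frac12,\frac12]^k$. Since $M\ge e^{c_1}\ln k$, we have $P_0(Q^c)\le2ke^{-M/8}\le0.01$.

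### B.2 Absorbing pooled tests into the perturbation

Fix a schedule, and let $A$ be the $n\times k$ matrix with $A_{ti}=a\hat\phi_t(\{i\})$. By Parseval, its rows have Euclidean norm at most $4a\varepsilon\le1/8$. By (B.1), $\|A\|_F^2\le Hk/100$. Hence
$$\mathcal I=\{i:\|Ae_i\|_2^2\le H\}$$
has at least $0.99k$ elements.

Let $\Pi$ be the projection onto the eigenspaces of $A^\top A$ with eigenvalue above $\lambda$. Define
$$w_i=\kappa\Pi e_i,\qquad B=A(I-\Pi).$$
Then $\|B\|_{op}^2\le\lambda$, and the rows of $B$ have Euclidean norm at most $1/8$. For $i\in\mathcal I$,
$$M\|w_i\|_2^2+\|Be_i\|_2^2\le\|A\Pi e_i\|_2^2+\|Be_i\|_2^2=\|Ae_i\|_2^2\le H. \tag{B.2}$$
In particular, $\|w_i\|_2^2\le\rho\le1/4$.

Shifting $\mu$ by $-w_i$ cancels the part $A\Pi e_i$ of the signal, up to a nonlinear remainder. To express the remainder, define
$$p_t(w)=\phi_t(\mu-w)-\phi_t(\mu)+\langle\nabla\phi_t(0),w\rangle,\qquad r_{ti}=\eta\,p_t(w_i).$$
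Since $\eta\langle\nabla\phi_t(0),w_i\rangle=(A\Pi)_{ti}$, on $Q$ we have
$$\eta\phi_t(\mu-w_i)+A_{ti}=m_t+B_{ti}+r_{ti}. \tag{B.3}$$
Finally, put
$$U_i=\frac{\pi(\mu-w_i)}{\pi(\mu)},\qquad V_i=\prod_t(1+\xi_tB_{ti}),\qquad V_i'=\prod_t\big(1+\xi_t(B_{ti}+r_{ti})\big).$$

At a leaf $z$ of the tree, all these quantities refer to the schedule of that leaf. For $i\in\mathcal I$, write the probability of the leaf given $i$ as an integral over the perturbation. Translate the integration variable by $w_i$ and restrict to $Q$, where $\mu-w_i\in[-1,1]^k$. By (B.3),
$$\Pr[z\mid i]\ge\int_Q\pi(\mu-w_i)\prod_t\frac{1+z_t(m_t+B_{ti}+r_{ti})}2\,d\mu=\int_Q\pi(\mu)P_0(z\mid\mu)\,U_iV_i'\,d\mu .$$
The translation is made separately for each leaf, so it may depend on the whole schedule. Summing over leaves gives
$$\Pr[\hat\imath\ne i]\ \ge\ \mathbb E_0\Big[\mathbf 1_Q\,\frac1k\sum_{j\in\mathcal I\setminus\{\hat\imath\}}U_jV_j'\Big]. \tag{B.4}$$

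### B.3 The main term

**Lemma 18.** Let $\Lambda=\frac1k\sum_{i\in\mathcal I}\min(U_i,K)\min(V_i,K)$. Then $P_0(Q\cap\{\Lambda<0.95\})\le0.01$.

*Proof.* Fix a schedule and run it non-adaptively, without a biased coordinate. On the leaves of the tree that have this schedule, the resulting law agrees with $P_0$. It therefore suffices to bound the probability in the non-adaptive experiment by $0.01\cdot2^{-b}$. In that experiment, the signs $z_t$ are independent given $\mu$.

*Means.* For $i\in\mathcal I$, we have $\mathbb EU_i=\mathbb E[V_i\mid\mu]=1$. By (B.2),
$$\mathbb EU_i^2=e^{M\|w_i\|_2^2}\le e^H,\qquad\mathbb E[V_i^2\mid\mu]\le\prod_t(1+2B_{ti}^2)\le e^{2H}.$$
Since $\min(x,K)\ge x-x^2/K$ for $x\ge0$, both truncated variables have mean at least $0.99$, the second conditionally on $\mu$.

*Concentration in $\mu$.* The function $F=\frac1k\sum_{i\in\mathcal I}\min(U_i,K)$ has mean at least $0.98$. We have $\ln U_i=M\langle w_i,\mu\rangle-M\|w_i\|_2^2/2$, and $x\mapsto\min(e^x,K)$ is $K$-Lipschitz. Moreover,
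$$\sum_i\langle w_i,u\rangle^2=\kappa^2\|\Pi u\|_2^2\le\kappa^2\|u\|_2^2\quad\text{for all }u\in\mathbb R^k. \tag{B.5}$$
As a function of the standard Gaussian $\sqrt M\mu$, $F$ thus has Lipschitz constant at most $K\kappa\sqrt{M/k}=K/\sqrt M$. By Fact 14, $F\ge0.97$ except with probability $O(e^{-\Omega(M/K^2)})$.

*Concentration in $z$.* Fix $\mu$ in $Q$ with $F\ge0.97$, so that $\mathbb E[\Lambda\mid\mu]\ge0.96$. Because each $z_t$ takes two values, $\ln V_i$ is an affine function of $z$. Its coefficients are
$$\Gamma_{ti}=\frac12\Big[\ln\Big(1+\frac{B_{ti}}{1+m_t}\Big)-\ln\Big(1-\frac{B_{ti}}{1-m_t}\Big)\Big]=\frac{B_{ti}}{1-m_t^2}+E_{ti},\qquad|E_{ti}|\le2B_{ti}^2 .$$
Restrict to columns in $\mathcal I$. The absolute row sums of $E$ are at most $1/32$, and its absolute column sums are at most $2H$. By Fact 16, $\|\Gamma\|_{op}\le2\sqrt\lambda+\sqrt H\le3\sqrt\lambda$.

Write $\min(e^x,K)=\psi_1(x)-\psi_2(x)$ with $\psi_2(x)=K(x-\ln K)_+$. Both $\psi_1$ and $\psi_2$ are convex and $K$-Lipschitz. So $\Lambda$ is a difference of two convex functions of $z$, each with Lipschitz constant at most $K^2\|\Gamma\|_{op}/\sqrt k\le3K^2/\sqrt M$. Applying Fact 14 to each gives $\Lambda\ge0.95$ except with probability $O(e^{-\Omega(M/K^4)})$.

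Finally, $M/K^4=10^{-8}\,b\,e^{(c_1-8)H}$. For large $c_1$, the two failure probabilities sum to at most $0.01\cdot2^{-b}$. ∎

### B.4 The remainder

The vectors $w_i$ depend on the future, so $\sum_t\xi_tr_{ti}$ need not be a martingale. We instead bound the polynomial-valued martingale $\sum_t\xi_tp_t$, and evaluate it at the $w_i$ afterwards.

**Lemma 19.** Let $\mathcal E_i=\sum_tr_{ti}^2+\big(\sum_t\xi_tr_{ti}\big)^2$. Then $\mathbb E_0\big[\frac1k\sum_{i\in\mathcal I}\mathcal E_i\big]\le\rho H$.

*Proof.* On multilinear polynomials with $p(0)=0$, use the Hilbert norm
$$\|p\|_*^2=\sum_{T\ne\emptyset}\rho^{|T|-1}\hat p(T)^2 .$$
Group the monomials by the set $S$ that remains when the largest index is deleted. This writes $p(w)=\sum_Sw^S\langle u_S,w\rangle$ with $\sum_S\rho^{|S|}\|u_S\|_2^2=\|p\|_*^2$. If $\|w\|_2^2\le\rho$, Cauchy–Schwarz gives
$$p(w)^2\le\prod_j\Big(1+\frac{w_j^2}\rho\Big)\sum_S\rho^{|S|}\langle u_S,w\rangle^2\le e\sum_S\rho^{|S|}\langle u_S,w\rangle^2 .$$
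With (B.5), we obtain $\sum_{i\in\mathcal I}p(w_i)^2\le e\kappa^2\|p\|_*^2$ for every $p$ and every schedule. Since $\eta\kappa=a$, it follows pointwise that
$$\sum_{i\in\mathcal I}\mathcal E_i\le ea^2\Big(\sum_t\|p_t\|_*^2+\Big\|\sum_t\xi_tp_t\Big\|_*^2\Big).$$

Given $\mu$, the polynomial $p_t$ is determined by $z_1,\dots,z_{t-1}$. Martingale differences are orthogonal and $\xi_t^2\le2$, so
$$\mathbb E_0\sum_{i\in\mathcal I}\mathcal E_i\le3ea^2\,\mathbb E_0\sum_t\|p_t\|_*^2\le3ea^2\,\mathbb E\max_sN_s(\mu). \tag{B.6}$$
Here $N_s(\mu)$ is the value of $\sum_t\|p_t\|_*^2$ for the fixed schedule $s$.

For a fixed schedule and $T\ne\emptyset$,
$$\hat p_t(T)=(-1)^{|T|}\sum_{J\supseteq T,\ |J|\ge2}\hat\phi_t(J)\,\mu^{J\setminus T}.$$
Apply Fact 15 with $q=2b$, noting that $(q-1)/M\le\rho$. With the triangle inequality in $L^b$, this gives
$$\|N_s\|_{L^b}\le\sum_t\sum_{T\ne\emptyset}\rho^{|T|-1}\sum_{J\supseteq T,\,|J|\ge2}\rho^{|J|-|T|}\hat\phi_t(J)^2\le\sum_t\sum_{|J|\ge2}2^{|J|}\rho^{|J|-1}\hat\phi_t(J)^2\le64\rho\varepsilon^2n .$$
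The last step uses $2^j\rho^{j-1}\le4\rho$ for $j\ge2$, and Parseval. There are at most $2^b$ schedules, so
$$\mathbb E\max_sN_s\le\Big(\sum_s\mathbb EN_s^b\Big)^{1/b}\le128\rho\varepsilon^2n .$$
By (B.1), the right side of (B.6) is at most $\frac{384e}{1600}\rho Hk\le\rho Hk$. ∎

### B.5 Proof of Theorem 11

Call $i\in\mathcal I$ *spoiled* if $\mathcal E_i>10^{-6}/H$. By Lemma 19, the expected number of spoiled indices is at most $10^6\rho H^2k$.

On $Q$ and for $i\in\mathcal I$, (B.3) gives $|B_{ti}+r_{ti}|\le3/8$. Thus both $\xi_tB_{ti}$ and $\xi_t(B_{ti}+r_{ti})$ lie in $[-\frac12,\frac12]$. For $x,y$ in this interval,
$$\ln(1+y)-\ln(1+x)\ge(y-x)-2|y-x|\max(|x|,|y|).$$
If $i$ is not spoiled, Cauchy–Schwarz and (B.2) therefore give
$$\ln\frac{V_i'}{V_i}\ge\sum_t\xi_tr_{ti}-3\sum_t|r_{ti}|\big(|B_{ti}|+|r_{ti}|\big)\ge-0.01 .$$

Each index contributes at most $K^2/k$ to $\Lambda$. Discard $\hat\imath$ and the spoiled indices. By (B.4), Lemma 18 and $P_0(Q^c)\le0.01$,
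$$\Pr[\hat\imath\ne i]\ge e^{-0.01}\Big(0.95\cdot0.98-K^2\big(10^6\rho H^2+1/k\big)\Big).$$
Recall that $K^2=10^4e^{4H}$, $\rho=2He^{-c_1H}$ and $k\ge e^{2c_1H}$. For large $c_1$, the subtracted term is at most $0.01$ for all $H\ge1$. Hence $\Pr[\hat\imath\ne i]>0.9$, a contradiction. ∎

## C Analysis of Lemma 12 (Shortlist)

Let $\mathcal G=\{f\in\mathcal F:\|f-g\|\le D\}$, and set
$$m=\Big\lceil\frac{\sqrt k}{\ln^4k}\Big\rceil,\qquad\theta=\frac\alpha{4\sqrt m},\qquad\sigma=\frac\theta{60\ln k}.$$
We first assume that $(h,f^*)$ is drawn from a known, finitely supported prior with $\|h-g\|\le D$ and $f^*\in\mathcal G$. Section C.4 removes this assumption.

### C.1 Making filtered queries predictable

Given the bits broadcast so far, define
$$p_\pm(x)=\mathbb E\big[(h(x)-g(x))_\pm\mid\text{bits}\big],\qquad\bar h=\mathbb E[h\mid\text{bits}]=g+p_+-p_- .$$
Let
$$R(x)=\frac D\alpha\max_{f\in\mathcal G}|f(x)-g(x)|,\qquad\mathcal A=\{x:p_+(x)+p_-(x)<R(x)\}.$$
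These objects are public. We have $\|p_++p_-\|\le D$ and $\|R\|\le kD^2/\alpha$. Discarding the points outside $\mathcal A$ costs little for every $f\in\mathcal G$:
$$\sum_{x\notin\mathcal A}|f(x)-g(x)|\le\frac\alpha D\|p_++p_-\|\le\alpha. \tag{C.1}$$

The first phase ends when
$$\mathbb E\big[|\langle\phi,h-\bar h\rangle|\ \big|\ \text{bits}\big]\le\sigma\quad\text{for all }\phi:\mathcal X\to[-1,1]\text{ supported on }\mathcal A. \tag{C.2}$$
While (C.2) fails, choose a violating $\phi$ by a fixed rule. Estimate $Z=\langle\phi,h-\bar h\rangle$ by $\hat Z$, using $O(1/(\sigma\varepsilon)^2)$ samples so that $\mathbb E|\hat Z-Z|\le\sigma/4$. Broadcast the sign $Y\in\{\pm1\}$ of $\hat Z$.

**Lemma 20.** The expected number of steps in the first phase is at most $128(D/\sigma)^2\ln(1+2kD/\alpha)$.

*Proof.* Let $\psi_x(y)=y\ln(1+R(x)/y)$, with $\psi_x(0)=0$, and use the potential $\Psi=\sum_{x,\pm}\psi_x(p_\pm(x))$. By Jensen's inequality and the monotonicity of $y\ln(1+2\|R\|/y)$,
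$$0\le\Psi\le D\ln(1+2kD/\alpha).$$

Condition on the bits before a step, and mark updated quantities with a prime. Each $p_\pm(x)$ is a nonnegative martingale. Coordinates equal to zero stay zero, and we omit them. Since $YZ\ge|Z|-2|\hat Z-Z|$,
$$\frac\sigma2\le\mathbb E[YZ]=\mathbb E\big[Y\langle\phi,\bar h'-\bar h\rangle\big]\le\sum_{x\in\mathcal A,\pm}\mathbb E|p_\pm'(x)-p_\pm(x)|=2\sum_{x\in\mathcal A,\pm}\mathbb E\big(p_\pm(x)-p_\pm'(x)\big)_+ .$$

Each $\psi_x$ is concave, with $\psi_x''(y)=-R(x)^2/\big(y(y+R(x))^2\big)$. This is at most $-1/(4p)$ when $0<y\le p\le R(x)$. So for $0<p\le R(x)$ and any $p'\ge0$,
$$\psi_x(p')\le\psi_x(p)+\psi_x'(p)(p'-p)-\frac{(p-p')_+^2}{8p}.$$
Terms outside $\mathcal A$ do not increase in expectation, by concavity. By Jensen and Cauchy–Schwarz,
$$\Psi-\mathbb E\Psi'\ge\sum_{x\in\mathcal A,\pm}\frac{\big(\mathbb E(p_\pm(x)-p'_\pm(x))_+\big)^2}{8p_\pm(x)}\ge\frac{(\sigma/4)^2}{8D}.$$
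Summing over the steps proves the lemma. ∎

In expectation, the first phase thus broadcasts $O(m\log^5k)=O(\sqrt k\log k)$ bits and uses $O\big(\frac{m^2\log^7k}{\alpha^2\varepsilon^2}\big)=O\big(\frac k{\alpha^2\varepsilon^2}\big)$ samples.

From now on, $\bar h$ and $\mathcal A$ keep their final values. Let $v$ equal $\bar h$ on $\mathcal A$ and $g$ elsewhere, and write $\Delta=\|h-f^*\|$. By (C.1), we have $\|v-f^*\|\le\frac32\Delta+\frac52\alpha$ unless
$$\sum_{x\in\mathcal A}|f^*(x)-\bar h(x)|>\tfrac32(\Delta+\alpha). \tag{C.3}$$
It remains to keep $f^*$ on the shortlist when (C.3) holds.

### C.2 Testing a group

Fix a partition of $\mathcal G$ into at most $2k/m$ groups of size at most $m$. A *trial* of a group $G$ draws fresh public signs $\zeta\in\{\pm1\}^G$ and uses the query
$$\phi_\zeta=\mathbf 1_{\mathcal A}\cdot\operatorname{clip}_{[-1,1]}\Big(\frac1{4\sqrt m}\sum_{f\in G}\zeta_fS_{f,\bar h}\Big).$$
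With $O\big(\frac m{\alpha^2\varepsilon^2}\big)$ samples, it estimates $Z_\zeta=\langle\phi_\zeta,h-\bar h\rangle$ to accuracy $\theta/3$ with probability at least $0.95$. The trial is *positive* if the estimate has absolute value at least $2\theta/3$.

Call $G$ *quiet* for $h$ if $\mathbb E_\zeta|Z_\zeta|\le\theta/60$.

**Lemma 21.** Condition on the bits of the first phase.

1. Each group is quiet with probability at least $1-1/\ln k$ over $h$.
2. Given $h$, a trial of a quiet group is positive with probability at most $0.1$.
3. Given $(h,f^*)$ satisfying (C.3), a trial of the group containing $f^*$ is positive with probability at least $0.3$.

*Proof.* Part 1 follows from (C.2) and Markov's inequality. For part 2, Markov's inequality gives $\Pr_\zeta[|Z_\zeta|\ge\theta/3]\le0.05$, and the estimate fails with probability at most $0.05$.

For part 3, fix all signs except $\zeta_{f^*}$. Let $\phi^\pm$ and $Z^\pm$ correspond to the two values of that sign. Clipping is monotone and $1$-Lipschitz, so
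$$\phi^+-\phi^-=\frac1{2\sqrt m}\,\mathbf 1_{\mathcal A}\,\omega\,S_{f^*,\bar h}$$
for a function $\omega:\mathcal X\to[0,1]$. Moreover, $\omega(x)=1$ whenever $\big|\sum_{f\ne f^*}\zeta_fS_{f,\bar h}(x)\big|\le3\sqrt m$. By Chebyshev's inequality, $\mathbb E[1-\omega(x)]\le1/9$ for each $x$.

By Markov's inequality, with probability at least $2/3$ over the other signs,
$$\sum_{\mathcal A}\omega|f^*-\bar h|\ge\frac23\sum_{\mathcal A}|f^*-\bar h| .$$
On this event, (C.3) gives
$$Z^+-Z^-\ge\frac1{2\sqrt m}\Big(\sum_{\mathcal A}\omega|f^*-\bar h|-\Delta\Big)>\frac\alpha{2\sqrt m}=2\theta .$$
At least one value of $\zeta_{f^*}$ then has $|Z_\zeta|>\theta$. The trial is positive with probability at least $\frac23\cdot\frac12\cdot0.95>0.3$. ∎

### C.3 Size of the shortlist and cost

Run stages $\ell=1,\dots,L$, where $L=\lceil\log_2\ln k\rceil$. In stage $\ell$, each surviving group receives $250\ell$ trials. It survives if at least a fifth of them are positive, and the server broadcasts this one bit. Let $\mathcal S$ be the union of the final survivors.

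Given $(h,f^*)$ and the first phase, the trials are independent. By Lemma 21 and Hoeffding's inequality, a quiet group survives stage $\ell$ with probability at most $e^{-5\ell}$. Under (C.3), the group of $f^*$ is ever eliminated with probability at most $\sum_\ell e^{-5\ell}<0.01$.

The expected number of trials per group is
$$O\Big(\sum_\ell\ell2^{-\ell}+\frac{L^2}{\ln k}\Big)=O(1).$$
In expectation, this phase therefore uses $O\big(\frac k{\alpha^2\varepsilon^2}\big)$ samples and $O(k/m)=O(\sqrt k\log^4k)$ bits. A group survives all stages with probability at most $2/\ln k$, so $\mathbb E|\mathcal S|\le4k/\ln k$.

Cap the number of first-phase steps, the number of trials and $|\mathcal S|$ at $100$ times their respective expectation bounds. If a cap would be exceeded, return $(\emptyset,g)$. The caps do not depend on the prior. With probability at least $0.95$,
$$f^*\in\mathcal S\qquad\text{or}\qquad\|v-f^*\|\le\tfrac32\|h-f^*\|+\tfrac52\alpha. \tag{C.4}$$

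### C.4 Removing the prior

Let $n$ be the resulting cap on the samples, and put $\delta=\min\{\alpha/3,\,1/(100n)\}$. Since $\mathcal X$ is finite, the set of distributions within distance $D$ of $g$ contains a finite $\delta$-net $\mathcal N$.

Consider all protocols that obey our bounds on samples, bits and $|\mathcal S|$, and whose output is determined by the broadcast and the public coins. Associate with each its vector of probabilities of (C.4), indexed by $\mathcal N\times\mathcal G$. These vectors form a convex set, because public coins can choose between protocols.

For every prior on $\mathcal N\times\mathcal G$, some vector has average at least $0.95$. By the minimax theorem, some vector has all coordinates at least $0.94$.

Replacing an arbitrary admissible $h$ by its nearest net point changes the law of the transcript by at most $n\delta\le0.01$ in total variation. It changes the bound in (C.4) by at most $\frac32\delta\le\alpha/2$. This proves Lemma 12. ∎

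## D Analysis of Theorem 13 (Upper bounds)

Fix $f^*\in\mathcal F$ and write $\Delta=\|h-f^*\|$. We prove (2.1).

### D.1 Guarantees of the returned distribution

Suppose that $\mathcal L\subseteq\mathcal R$ and that some $u\in\mathcal L$ has $\|u-f^*\|\le2\Delta+\alpha$. A successful call to $\mathrm{MDE}(\mathcal L,\mathcal R,\alpha)$ then gives
$$\|\hat f-f^*\|\le2\|u-h\|+2\alpha+\|u-f^*\|\le8\Delta+5\alpha. \tag{D.1}$$
Taking $\mathcal L=\mathcal R=\mathrm{Pivots}(\mathcal F,\alpha)$ proves part (b), with the costs given by Lemmas 7 and 8. It also proves part (a) for bounded $k$.

For large $k$, use Algorithm 1. The failure probabilities of its subroutines sum to at most $0.14$. Assume that none fails.

If $\tau<1$, Step 1 gives
$$w\le3\Delta+2\tau,\qquad\|g-f^*\|\le w+\Delta+\tau .$$
There are three cases.

- If $w\ge5\tau$, then $\Delta\ge\tau$. The returned $g$ satisfies $\|g-f^*\|\le4\Delta+3\tau\le7\Delta$.
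- If $w<5\tau$ and $\Delta\ge6\tau$, then $\|g-f^*\|\le2\Delta$. Since $g\in\mathcal L$, (D.1) applies.
- Otherwise, $\|g-f^*\|\le12\tau$ and $\|g-h\|\le18\tau=D$.

In the last case the assumptions of Lemma 12 hold. They also hold when $\tau\ge1$, since then $D\ge2$. If $f^*\in\mathcal S$, Lemma 8 and (D.1) finish the proof.

Otherwise, $\|v-f^*\|\le d:=\frac32\Delta+3\alpha$. Then $\|f'-v\|\le d$, so $\|f'-h\|\le2d+\Delta$. Lemma 7 with the reference vector $v$ gives
$$\|\hat f-f^*\|\le\|f'-h\|+\|v-h\|+2\alpha+\|v-f^*\|\le4d+2\Delta+2\alpha=8\Delta+14\alpha .$$

### D.2 Number of samples and feedback bits

Step 1 uses no samples if $\tau\ge1$, and $O\big(\frac{k\log^2k}{\tau^2\varepsilon^2}\big)=O\big(\frac k{\alpha^2\varepsilon^2}\big)$ otherwise. Steps 2 and 3 use $O\big(\frac k{\alpha^2\varepsilon^2}\big)$, the latter because $|\mathcal S|=O(k/\log k)$. Step 4 estimates only $O(\log^2k)$ queries.

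Outside Shortlist, the server broadcasts one stopping bit and $O(\log k)$ names of hypotheses. The total feedback is $O(\sqrt k\log^4k)$. Each user sends a single randomized-response bit, so the protocol is $\varepsilon$-LDP. ∎

## E Missing proofs from Section 2

### E.1 Proof of Lemma 7

For each $f\in\mathcal L$ and $v\in\mathcal R$, estimate $\langle S_{f,v},h\rangle$ by $y_{f,v}$. With the stated number of samples, all estimates are $\tau$-accurate with probability at least $0.99$. Let
$$w(f)=\max_{v\in\mathcal R}\big(\langle S_{f,v},f\rangle-y_{f,v}\big).$$
Return a minimizer $\hat f$ and its score $w$. Then $w\le w(f)\le\|f-h\|+\tau$ for every $f\in\mathcal L$. For $v\in\mathcal R$,
$$\|\hat f-v\|=\langle S_{\hat f,v},\hat f-h\rangle+\langle S_{\hat f,v},h-v\rangle\le w+\tau+\|h-v\| .$$
∎

### E.2 Proof of Lemma 8

For each unordered pair $\{f,f'\}$, fix an ordering and define a comparison as follows. Estimate $\langle S_{f,f'},h\rangle$ to accuracy $\tau/2$ with probability at least $7/8$. The winner is the hypothesis whose own value of this query is closer to the estimate, with ties broken by the ordering.

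Call $u$ *good* if $\|u-f^*\|\le2\|h-f^*\|+\tau$. If $u$ is not good, then $f^*$ beats $u$ whenever the estimate is accurate.

Give every member of $\mathcal S$ weight $1$, and repeat the following $T=\lceil8\ln(100k)\rceil$ times. Draw a pivot with probability proportional to its weight, and broadcast its name. Compare it with every other member of $\mathcal S$. Halve the weights of the pivot and of all hypotheses it beats.

Let $W_t$ be the total weight after $t$ steps, and $W_t^*$ the weight of $f^*$. The law of a comparison does not depend on which side is the pivot. By symmetry, the hypotheses being halved carry at least half of the total weight in expectation. Hence $\mathbb E[W_{t+1}\mid\text{past}]\le\frac34W_t$.

Let $X_t=W_t/W_t^*$ if none of the first $t$ pivots is good, and $X_t=0$ otherwise. When $X_t>0$,
$$X_{t+1}\le\frac{W_{t+1}+W_t\,\mathbf 1[\text{the pivot is not good and beats }f^*]}{W_t^*}.$$
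It follows that $\mathbb EX_{t+1}\le(\frac34+\frac18)\mathbb EX_t$. If no pivot is good, then $X_T\ge1$. This event has probability at most $k(7/8)^T\le0.01$. ∎
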